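\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Multi-view Stability and Generalization:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The main theorem of Xu, Tao and Xu on multi-view intact space learning bounds the generalization error by twice the Rademacher complexity plus a stability term, and it allows the views to be dependent. We show that the theorem is false as stated, already for two views. We then give a short proof of a corrected theorem in which only the coefficient $2$ changes. If the views form independent groups of size at most $k$, the coefficient is $2k/\E|\sigma_1+\cdots+\sigma_k|$, where the $\sigma_i$ are random signs. This value is optimal for every $k$. Independent views give the original bound exactly, and a single group covers arbitrary dependence. The concentration inequality that the original proof imports is derived here from one telescoping identity, without linear programming or coupling. The only nontrivial inequality that the proof quotes is Hoeffding's lemma.
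\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Several views of one object, such as the images taken by neighboring cameras, are rarely independent. A generalization bound for multi-view learning must therefore account for their dependence. Xu, Tao and Xu \cite{xu} proposed such a bound as their main result. Their Theorem~4 asserts that, for $m$ views and a class $\cF$ with multi-view stability $\beta$, the largest gap $\psi$ between expected and observed loss satisfies
\begin{equation}\label{eq:claim}
\psi(z)\le 2\cR_m(\cF)+\beta\|M\|_\infty\sqrt{\frac{\ln(1/\delta)}{2m}}
\end{equation}
with probability at least $1-\delta$. Here $\cR_m$ is the Rademacher complexity and $M$ is a matrix of mixing coefficients. The closest precursor is the work of London et al.\ \cite{london} on collective stability, which combines stability, weak dependence and hypothesis complexity to obtain generalization from one structured example. As in the independent case \cite{bm}, the argument for (\ref{eq:claim}) has two steps, concentration and symmetrization.

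The concentration step is quoted in \cite{xu} from Kontorovich and Ramanan \cite{kr}. They treated countable alphabets, with an exponent four times smaller than (\ref{eq:claim}) requires, by means of a linear programming inequality. Kontorovich \cite{k} gave a much shorter inductive proof of that inequality. Chazottes et al.\ \cite{cckr} used couplings instead, and Kontorovich and Raginsky \cite{krag} unified and sharpened these results with Wasserstein matrices. To reach the matrix $M$, the coupling route uses a coupling that is optimal for all tails of a sequence at once, as constructed by Goldstein \cite{gold}.

The symmetrization step is classical for independent data. For dependent data, one usually splits the sample into independent subsamples \cite{uag} or nearly independent blocks \cite{yu}. Dagan et al.\ \cite{dagan} obtained a bound in terms of Gaussian complexity under a high-temperature condition. The proof in \cite{xu} uses no such device and symmetrizes each view separately.

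This last step is invalid, and the statement fails with it. We give an example in which (\ref{eq:claim}) is violated with probability one. \emph{The theorem as printed therefore has no proof, and what we prove is a corrected theorem.} It keeps the Rademacher complexity and the stability term, applies to every joint law of the views, and replaces the coefficient $2$ by the smallest value that is valid for a given group size.

Each step of the proof rests on one identity. For concentration, we write a function with bounded differences as a telescoping sum of its partial suprema. This replaces both the linear programming inequality and the coupling. The resulting inequality is known and the surrounding martingale argument is standard \cite{mcd}, but we are not aware of this derivation in the literature. For symmetrization, we give each group the majority sign of its views. Majority signs on blocks are familiar from lower bounds in online learning \cite{bps}, and the conditioning is the one used to compare Rademacher and Gaussian averages \cite[Ch.~4]{lt}. Maurer's vector-contraction inequality \cite{maurer} would give the coefficient $2\sqrt{2k}$ for groups of size $k$. The majority argument is more elementary and gives the exact constant.

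Section~2 fixes the setting and Section~3 states the results. Section~4 gives small explicit counterexamples and Section~5 concludes. All proofs are in Section~6.

\section{Problem Formulation}

A multi-view example is a random element $z=(z^1,\ldots,z^m)$ of a product $\cZ=\cZ^1\times\cdots\times\cZ^m$ of standard Borel spaces, for instance countable sets or Borel subsets of Euclidean spaces. We write $z^{i:j}=(z^i,\ldots,z^j)$. Let $\cF$ be a nonempty class of Borel maps $f=(f_1,\ldots,f_m):\cZ\to\mathbb{R}^m$. As usual, suprema over $\cF$ are assumed to be Borel, which is automatic if $\cF$ is countable. Put
\begin{align*}
F(x)&=\frac1m\sum_{v=1}^m f_v(x),\\
\psi(x)&=\sup_{f\in\cF}\,\bigl[\E F(z)-F(x)\bigr],\\
\cR_m(\cF)&=\E\sup_{f\in\cF}\frac1m\sum_{v=1}^m\sigma_vf_v(z),
\end{align*}
where the $\sigma_v$ are independent uniform signs, independent of $z$.

\subsection{Multi-view Stability}

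\begin{definition}[after \cite{xu}]\label{def:stab}
The class $\cF$ has multi-view stability $\beta$ if $\|f(x)-f(x')\|_1\le\beta$ for all $f\in\cF$ and all $x,x'\in\cZ$ that differ in one view.
\end{definition}

The wording in \cite{xu} refers to one coordinate of one view. Since the matrix $M$ there has one row per view, we take a coordinate to be a whole view. For scalar views, which are all we need to refute (\ref{eq:claim}), there is no ambiguity. Section~4 treats the other reading for vector views.

\subsection{Dependence between Views}

Fix a version of the conditional law of each $z^i$ given $z^{1:i-1}$. These kernels determine a law $P_{x,a}$ of $z$ given $z^{1:i-1}=x$ and $z^i=a$. Let $P^{j:m}_{x,a}$ be its marginal on $z^{j:m}$, and let $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

\begin{definition}[\cite{kr}]
The mixing matrix $M$ is upper triangular, with $M_{ii}=1$ and
\[
M_{ij}=\sup_{x,a,b}d_{\rm TV}\bigl(P^{j:m}_{x,a},P^{j:m}_{x,b}\bigr),\qquad i<j.
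\]
Its norm is $\|M\|_\infty=\max_i\sum_jM_{ij}$.
\end{definition}

For each $i$, a fixed null set of prefixes $(x,a)$ may be excluded from this supremum. For discrete views we exclude the prefixes of probability zero. The matrix is not written out in \cite{xu}, so we use the one from the source cited there. No other finite matrix rescues (\ref{eq:claim}), as Section~4 shows.

\begin{definition}
The problem has group size at most $k$ if $\{1,\ldots,m\}$ can be partitioned into groups $B$ with $|B|\le k$ such that the vectors $(z^v)_{v\in B}$ are mutually independent and each $f_v$ depends only on the views in the group of $v$.
\end{definition}

The choice $k=m$ is always allowed, so this definition excludes no problem. In Theorem~4 of \cite{xu}, each $f_v$ depends only on $z^v$, and the condition on $f_v$ is automatic. Our definition also admits losses computed from a latent representation of all the views of an example, as in the algorithm of \cite{xu}.

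\section{Theoretical Analysis}

We state the concentration inequality first, then the generalization bound, and finally its optimality.

\subsection{Concentration Analysis}

The following inequality is Theorem~3 of \cite{xu}, where it is used without proof.

\begin{theorem}\label{thm:con}
Let $\phi:\cZ\to\mathbb{R}$ be a Borel function that changes by at most $c>0$ when one view changes. Then for every $t>0$,
\[
\mathbb{P}\{\phi(z)-\E\phi(z)\ge t\}\le\exp\Bigl(-\frac{2t^2}{mc^2\|M\|_\infty^2}\Bigr).
\]
\end{theorem}

\subsection{Generalization Error Analysis}

For $k\ge1$, define
\[
\kappa_k=\frac{k}{\E|\sigma_1+\cdots+\sigma_k|}.
\]
Thus $\kappa_1=1$, $\kappa_2=\kappa_3=2$ and $\kappa_4=\kappa_5=8/3$. In general $\sqrt k\le\kappa_k\le\sqrt{2k}$, by the Cauchy--Schwarz inequality and the sharp Khintchine inequality \cite{szarek}. The proofs do not use these estimates. Our main result is the following.

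\begin{theorem}\label{thm:main}
Suppose that $\cF$ has multi-view stability $\beta$ and that the group size is at most $k$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\psi(z)\le2\kappa_k\cR_m(\cF)+\beta\|M\|_\infty\sqrt{\frac{\ln(1/\delta)}{2m}}.
\]
\end{theorem}

For $k=1$ this is exactly (\ref{eq:claim}). Corollary~1 of \cite{xu}, which concerns a training sample, needs the same correction.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $z_1,\ldots,z_n$ be independent copies of $z$, and let
\[
\cR_{mn}(\cF)=\E\sup_{f\in\cF}\frac1{mn}\sum_{i=1}^n\sum_{v=1}^m\sigma_{iv}f_v(z_i)
\]
with independent signs $\sigma_{iv}$. With probability at least $1-\delta$, every $f\in\cF$ satisfies
\begin{multline*}
\E F(z)-\frac1n\sum_{i=1}^nF(z_i)\\
\le2\kappa_k\cR_{mn}(\cF)+\beta\|M\|_\infty\sqrt{\frac{\ln(1/\delta)}{2mn}}.
\end{multline*}
\end{corollary}

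Arbitrary dependence among the views thus costs a factor $\kappa_m\le\sqrt{2m}$ in the complexity term, whatever the sample size.

In \cite{xu}, the Rademacher complexity is eventually estimated by a covering number. If a uniform cover is available, the standard union bound avoids symmetrization and needs no groups (compare \cite{london}).

\begin{proposition}\label{pro:cover}
Let $\cF$ have multi-view stability $\beta$. Suppose that $\cF_0\subseteq\cF$ is finite and that each $f\in\cF$ has some $f'\in\cF_0$ whose average $F'$ satisfies $\sup_x|F(x)-F'(x)|\le\epsilon$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\psi(z)\le2\epsilon+\beta\|M\|_\infty\sqrt{\frac{\ln(|\cF_0|/\delta)}{2m}}.
\]
\end{proposition}

\subsection{Optimality Analysis}

The extremal problem consists of repeated views. Given $k,n\ge1$ and $N>n$, draw $u_1,\ldots,u_n$ independently and uniformly from $\{1,\ldots,N\}$. Put $m=kn$ and
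\begin{equation}\label{eq:ex}
z=(\underbrace{u_1,\ldots,u_1}_{k},\ \ldots,\ \underbrace{u_n,\ldots,u_n}_{k}).
\end{equation}
Let $\cF$ consist of the maps $f(x)=(g(x^1),\ldots,g(x^m))$ for all $g:\{1,\ldots,N\}\to\{0,1\}$.

\begin{theorem}\label{thm:sharp}
This problem has group size at most $k$, stability $\beta=1$ and $\|M\|_\infty\le k$. Moreover,
\[
\cR_m(\cF)\le\frac1{2\kappa_k}\qquad\text{and}\qquad\psi(z)\ge1-\frac nN\quad\text{a.s.}
\]
Consequently, for every fixed $k$ and $\delta$, the coefficient $2\kappa_k$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:main} cannot be lowered, even if the stability term is multiplied by an arbitrary constant.
\end{theorem}

\section{Toy Examples}

First take $k=2$, $n=16$, $N=256$ and $\delta=0.05$ in (\ref{eq:ex}). By Theorem~\ref{thm:sharp}, the right side of (\ref{eq:claim}) is at most
\[
\frac12+2\sqrt{\frac{\ln20}{64}}<\frac12+\frac{\sqrt3}4<\frac{15}{16},
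\]
whereas $\psi(z)\ge15/16$ almost surely. The bound claimed with probability at least $0.95$ holds with probability zero. Read as $16$ independent examples with two views each, the same data refute Corollary~1 of \cite{xu}.

Next take $k=2$, $n=1$ and $N=3$. There are only two views, and $\psi(z)\ge2/3$ while $2\cR_2(\cF)\le1/2$. Whatever finite value is assigned to $\|M\|_\infty$, the bound (\ref{eq:claim}) fails for $\delta$ close to $1$. This example also locates the error. Section~7.3 of \cite{xu} exchanges individual views between $z$ and an independent copy $\widehat z$, and treats the joint law as unchanged. Here $(z^1,z^2)$ has equal entries, whereas $(\widehat z^1,z^2)$ has independent entries.

Finally, suppose that each view has $D$ entries and that stability $\beta$ is required only under a change of one entry. Definition~\ref{def:stab} then holds with $D\beta$, and our results apply with that constant. A factor of order $D$ is necessary. Take $m=1$ and $z^1=(\xi,\ldots,\xi)\in\{0,1\}^D$ for a fair bit $\xi$, and let $\cF$ contain only the sum of the entries. The entrywise stability is $1$, $\|M\|_\infty=1$ and $\cR_1(\cF)=0$, yet $\psi(z)=D/2$ with probability $1/2$.

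\section{Conclusion}

The generalization bound of \cite{xu} fails for dependent views. It becomes true when its complexity term is multiplied by $\kappa_k$, and no smaller factor suffices for groups of size $k$. The stability term needs no change, and the concentration inequality behind it follows from a telescoping sum.

For a single long chain of weakly dependent views, Theorem~\ref{thm:main} requires $k=m$ and may be uninformative, although Proposition~\ref{pro:cover} still applies. We do not settle whether $\kappa_k$ can be replaced by a function of $\|M\|_\infty$ alone.

\section{Proofs}

The first two subsections form the complete proof of the main result. We use Hoeffding's lemma \cite{hoeff}: if $X$ has mean zero and lies in an interval of length $\ell$, then $\E e^{\lambda X}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$.

\subsection{Proof of Theorem \ref{thm:con}}

Any two values of $\phi$ differ by at most $mc$, so $\phi$ is bounded. Fix $i$ and a value $x$ of $z^{1:i-1}$. Maximize over the remaining views one at a time, setting
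\begin{align*}
\phi_i(y^{i:m})&=\phi(x,y^{i:m}),\\
\phi_{j+1}(y^{j+1:m})&=\sup_{y^j}\phi_j(y^{j:m}),\qquad i\le j\le m.
\end{align*}
Taking a supremum preserves the bound $c$ on the effect of one view. Hence $h_j=\phi_{j+1}-\phi_j$ takes values in $[0,c]$, and it depends only on $y^{j:m}$.\footnote{The set $\{\phi_j>s\}$ is a projection of a Borel set, so it is measurable for the completion of every finite Borel measure. Thus $h_j$ agrees with a Borel function almost everywhere under the sum of any two laws being compared. For discrete views this remark is unnecessary.} The function $\phi_{m+1}$ is a constant, and
\begin{equation}\label{eq:tel}
\phi(x,y^{i:m})=\phi_{m+1}-\sum_{j=i}^mh_j(y^{j:m}).
\end{equation}
The means of a $[0,c]$-valued function under two laws $P$ and $Q$ differ by at most $c\,d_{\rm TV}(P,Q)$. Applying this to each $h_j$ in (\ref{eq:tel}) gives, for all non-excluded prefixes $(x,a)$ and $(x,b)$,
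\[
\Bigl|\int\phi\,dP_{x,a}-\int\phi\,dP_{x,b}\Bigr|\le c\sum_{j=i}^mM_{ij}\le\ell,
\]
where $\ell=c\|M\|_\infty$. Therefore, conditionally on $z^{1:i-1}$, the increment
\[
X_i=\E[\phi(z)\mid z^{1:i}]-\E[\phi(z)\mid z^{1:i-1}]
\]
has mean zero and lies in an interval of length $\ell$. These increments sum to $\phi(z)-\E\phi(z)$. Applying Hoeffding's lemma conditionally for $i=m,\ldots,1$ yields
\[
\E e^{\lambda(\phi(z)-\E\phi(z))}\le e^{m\lambda^2\ell^2/8}.
\]
Markov's inequality with $\lambda=4t/(m\ell^2)$ gives the result.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Changing one view changes every $F$, and hence $\psi$, by at most $\beta/m$. By Theorem~\ref{thm:con} with $c=\beta/m$ (or trivially if $\beta=0$), with probability at least $1-\delta$,
\[
\psi(z)\le\E\psi(z)+\beta\|M\|_\infty\sqrt{\frac{\ln(1/\delta)}{2m}}.
\]
It remains to prove that $\E\psi(z)\le2\kappa_k\cR_m(\cF)$. Stability makes each $f$ bounded, so every supremum below is bounded from below and has an expectation in $(-\infty,\infty]$.

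For a group $B$, put $f_B=\sum_{v\in B}f_v$. Let $\widehat z$ be an independent copy of $z$, and let $\varepsilon=(\varepsilon_B)$ be independent uniform signs, independent of both. Exchanging a \emph{whole group} between $z$ and $\widehat z$ preserves their joint law, so
\begin{align}
m\,\E\psi(z)&\le\E\sup_f\sum_B\bigl(f_B(\widehat z)-f_B(z)\bigr)\nonumber\\
&=\E\sup_f\sum_B\varepsilon_B\bigl(f_B(\widehat z)-f_B(z)\bigr)\nonumber\\
&\le2\,\E\sup_f\sum_B\varepsilon_Bf_B(z).\label{eq:sym}
\end{align}

We may generate $\varepsilon$ by majority vote. Let $S_B$ be the sum of the signs $\sigma_v$, $v\in B$, and of $k-|B|$ fresh independent signs. Let $\varepsilon_B$ be the sign of $S_B$, with ties broken by a fresh fair coin. By symmetry, $\varepsilon_B$ is uniform and independent of $|S_B|$. Different groups use independent signs, and the $k$ signs within a group play identical roles. Hence, for $v\in B$,
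\[
\E[\sigma_v\mid\varepsilon]=\frac{\E[S_B\mid\varepsilon_B]}k=\frac{\varepsilon_B\,\E|S_B|}k=\frac{\varepsilon_B}{\kappa_k}.
\]
It follows that, for every $f$,
\[
\sum_B\varepsilon_Bf_B(z)=\kappa_k\,\E\Bigl[\sum_{v=1}^m\sigma_vf_v(z)\Bigm|\varepsilon,z\Bigr].
\]
A supremum of averages is at most the average of the supremum. The right side of (\ref{eq:sym}) is therefore at most $2\kappa_km\cR_m(\cF)$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:main}}

Regard $(z_1,\ldots,z_n)$ as one example with $mn$ views, and replace $f$ by $(f(z_1),\ldots,f(z_n))$. The stability is still $\beta$ and the group size is still at most $k$. The examples are independent, and adjoining a common independent factor to two laws preserves their total variation distance. The new mixing matrix is therefore block diagonal with $n$ copies of $M$, and has the same norm. Apply Theorem~\ref{thm:main}.\hfill$\square$

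\subsection{Proof of Proposition \ref{pro:cover}}

We have $\psi(z)\le2\epsilon+\max_{f\in\cF_0}[\E F(z)-F(z)]$. Apply Theorem~\ref{thm:con} to each of these functions $-F$, with $c=\beta/m$ and failure probability $\delta/|\cF_0|$, and add the failure probabilities. The case $\beta=0$ is immediate.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}

The $n$ blocks in (\ref{eq:ex}) are independent groups of size $k$. Hence $M_{ij}=0$ unless $i$ and $j$ lie in the same block, and $\|M\|_\infty\le k$. Since $g$ takes values in $\{0,1\}$, the class has stability $1$.

Let $g$ be the indicator of the complement of the observed set $\{u_1,\ldots,u_n\}$. Its observed average is $0$ and its mean under the uniform law is at least $1-n/N$. Thus $\psi(z)\ge1-n/N$.

Let $S_i$ be the sum of the $k$ signs $\sigma_v$ in block $i$. For every $g$,
\[
\sum_{v=1}^m\sigma_vg(z^v)=\sum_{i=1}^nS_i\,g(u_i)\le\sum_{i=1}^n\max(S_i,0).
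\]
Taking expectations gives $\cR_m(\cF)\le\E|S_1|/(2k)=1/(2\kappa_k)$.

Now fix $k$, $\delta$, $0\le A<2\kappa_k$ and $C\ge0$, and take $N=n^2$ with $n\ge2$. Then
\[
A\cR_m(\cF)+C\beta\|M\|_\infty\sqrt{\frac{\ln(1/\delta)}{2m}}
\]
is at most $A/(2\kappa_k)+C\sqrt{k\ln(1/\delta)/(2n)}$. For large $n$ this is less than $1-1/n$, and so it is less than $\psi(z)$ almost surely. Reading the blocks as $n$ independent examples with $k$ views each gives the same conclusion for Corollary~\ref{cor:main}.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{xu} C.~Xu, D.~Tao, and C.~Xu, ``Multi-view intact space learning,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~37, no.~12, 2015; arXiv:1904.02340.

\bibitem{london} B.~London, B.~Huang, B.~Taskar, and L.~Getoor, ``Collective stability in structured prediction: Generalization from one example,'' in \emph{Proc. ICML}, 2013, pp.~828--836.

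\bibitem{bm} P.~L. Bartlett and S.~Mendelson, ``Rademacher and Gaussian complexities: Risk bounds and structural results,'' \emph{J. Mach. Learn. Res.}, vol.~3, pp.~463--482, 2002.

\bibitem{kr} L.~Kontorovich and K.~Ramanan, ``Concentration inequalities for dependent random variables via the martingale method,'' \emph{Ann. Probab.}, vol.~36, no.~6, pp.~2126--2158, 2008.

\bibitem{k} L.~Kontorovich, ``A linear programming inequality with applications to concentration of measure,'' arXiv:math/0610712, 2006.

\bibitem{cckr} J.-R. Chazottes, P.~Collet, C.~K\"ulske, and F.~Redig, ``Concentration inequalities for random fields via coupling,'' \emph{Probab. Theory Related Fields}, vol.~137, pp.~201--225, 2007.

\bibitem{krag} A.~Kontorovich and M.~Raginsky, ``Concentration of measure without independence: A unified approach via the martingale method,'' arXiv:1602.00721, 2016.

\bibitem{gold} S.~Goldstein, ``Maximal coupling,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~46, pp.~193--204, 1979.

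\bibitem{uag} N.~Usunier, M.-R. Amini, and P.~Gallinari, ``Generalization error bounds for classifiers trained with interdependent data,'' in \emph{Adv. Neural Inf. Process. Syst.~18}, 2006.

\bibitem{yu} B.~Yu, ``Rates of convergence for empirical processes of stationary mixing sequences,'' \emph{Ann. Probab.}, vol.~22, no.~1, pp.~94--116, 1994.

\bibitem{dagan} Y.~Dagan, C.~Daskalakis, N.~Dikkala, and S.~Jayanti, ``Learning from weakly dependent data under Dobrushin's condition,'' in \emph{Proc. COLT}, 2019; arXiv:1906.09247.

\bibitem{mcd} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp.~148--188.

\bibitem{bps} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz, ``Agnostic online learning,'' in \emph{Proc. COLT}, 2009.

\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

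\bibitem{maurer} A.~Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{Proc. ALT}, 2016.

\bibitem{szarek} S.~J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol.~58, pp.~197--208, 1976.

\bibitem{hoeff} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
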